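# Causal Queries on Algebraic Equivalence Classes of Bow-Free Acyclic Path Diagrams Are Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear structural equation models without bows, a generic covariance matrix determines the causal graph up to algebraic equivalence. An efficient test for this equivalence is known, and it has been hoped that the classes have a representation comparable to a CPDAG or PAG. We show that no such representation can be both efficiently computable and efficiently readable unless P = NP. Deciding whether one variable causes another is NP-hard for some graph in a given class, and coNP-hard for all graphs in it. Deciding whether the class identifies a total effect is also coNP-hard. These results follow from an exact description of a family of classes that simulate arbitrary acyclic switching networks. We also refute a conjecture on the inclusion of nested Markov models.

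## 1 Introduction

Observational data usually determine a causal graph only up to an equivalence class. Causal discovery is useful because conclusions can still be drawn from that class. If no member has a directed path from $u$ to $v$, then intervening on $u$ will not affect $v$. If every member has one, then $u$ is a cause of $v$.

When graphs are compared by their conditional independences, a class is summarized by a CPDAG or, with latent confounders, by a PAG. The possible causes of a variable are then found by a graph search. Linear models with latent confounders impose further polynomial constraints on the covariance matrix. Using all of them leads to the finer notion of *algebraic equivalence* [van Ommen and Mooij, 2017].

For bow-free acyclic path diagrams (BAPs), van Ommen [2024] gave a randomized polynomial-time test for algebraic equivalence. That test compares two graphs, and does not say what else their class contains. He therefore proposed an analogue of CPDAGs and PAGs as the desired output of causal discovery.

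In this paper, we show that drawing causal conclusions from an algebraic equivalence class is intractable, even when the class is known exactly. Our main theorem determines all members of certain classes. In these classes, a Boolean variable can control any number of edges, each of which is directed for one value of the variable and bidirected for the other. This has the following consequences.

- Recognizing possible causes is NP-hard. Recognizing definite causes and identified effects is coNP-hard.
- Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-size representation of a class supports efficient queries about possible causes with other variables held fixed. This holds however much time is spent computing the representation.
- Transformations that change $o(n)$ edges at a time cannot connect all classes on $n$ vertices.
- It is hard to count the members of a class, or to find one with the fewest bidirected edges.

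Section 1.1 covers related work and Section 2 fixes notation. The construction is given in Section 3 and its consequences in Section 4. Section 5 considers other equivalence relations and gives the counterexample on nested Markov models. Sections 6 and 7 discuss what remains open and conclude. The main theorem is proved in Appendix A.

### 1.1 Related Work

Possible causes can be read off a CPDAG or PAG by looking for a possibly directed path [Zhang, 2006; see also Mooij and Claassen, 2020]. Fang et al. [2022] characterize definite causes in CPDAGs, and Jaber et al. [2019] give a complete method for identifying effects from a PAG. Single-edge changes connect the Markov equivalence classes of DAGs [Chickering, 1995] and of maximal ancestral graphs [Zhang and Spirtes, 2005; Tian, 2005]. Markov equivalent DAGs can be counted in polynomial time [Wienöbst et al., 2021].

For BAPs, Nowzohour et al. [2017] explore an equivalence class heuristically and use the graphs found to bound total effects. Asiaee et al. [2026] show that the algebraic equivalence class of a BAP can generically be estimated consistently. Our results concern the step that follows such an estimate.

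The closest earlier observation is Figure 3 of van Ommen [2024], which shows a class on five vertices whose two halves differ in at least two edges. Our construction generalizes the mechanism in that example.

Other hardness results concern different tasks. Chickering et al. [2004] show that learning a sparsest DAG is hard. Wang and Zhou [2026] show that orienting a PAG completely is hard once background knowledge is added. In our setting nothing has to be learned, and there is no background knowledge.

## 2 Preliminaries

A *BAP* is a graph with directed and bidirected edges, no directed cycles, and at most one edge between any two vertices. We write $v \mathbin{*\!\!\to} w$ for an edge that is $v\to w$ or $v\leftrightarrow w$. The *skeleton* records which vertices are adjacent. A *v-structure* is a triple $(u,v,w)$ with $u \mathbin{*\!\!\to} v$ and $w \mathbin{*\!\!\to} v$, where $u$ and $w$ are distinct and nonadjacent.

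A BAP $G$ describes the equations
$$X_v=\sum_{w\in \mathrm{pa}(v)}\lambda_{wv}X_w+\epsilon_v .$$
The covariance matrix $\Omega$ of the noise terms is positive definite, and its off-diagonal entry $\omega_{vw}$ is zero unless $v\leftrightarrow w$. The *model* $\mathcal M(G)$ consists of the resulting covariance matrices
$$\Sigma=\phi_G(\Lambda,\Omega)=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.$$
The *algebraic model* $\overline{\mathcal M}(G)$ is the zero set of all polynomials that vanish on $\mathcal M(G)$. Graphs with the same algebraic model are *algebraically equivalent*. We write $[G]$ for the set of BAPs algebraically equivalent to $G$. All members of $[G]$ have the same skeleton and v-structures [van Ommen, 2024, Corollary 7].

We call $u$ a *possible cause* of $v$ if some member of $[G]$ has a directed path from $u$ to $v$. We call it a *definite cause* if every member has one.

The *total effect* of $u$ on $v$ is $((I-\Lambda)^{-1})_{uv}$, the sum over directed paths from $u$ to $v$ of the products of their coefficients. The parameters of a BAP are generically rational functions of $\Sigma$ [Brito and Pearl, 2002; Foygel et al., 2012]. So each $H\in[G]$ expresses the total effect as a rational function on $\overline{\mathcal M}(G)$. This function is zero exactly when $H$ has no directed path from $u$ to $v$. The class *identifies* the effect if all its members give the same function.

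### 2.1 Constraints Near the Identity Determine the Model

To prove equivalence, we need only one suitable constraint per nonadjacent pair. The idea of comparing BAP models near $\Sigma=I$ is due to Nowzohour et al. [2017].

**Lemma 1.** *Let $G$ and $H$ be BAPs with the same skeleton. Suppose that for each nonadjacent pair $\{v,w\}$ there is a rational function that is defined on all positive definite matrices, vanishes on $\mathcal M(G)$ and $\mathcal M(H)$, and has differential $d\sigma_{vw}$ at $I$. Then $G$ and $H$ are algebraically equivalent.*

*Proof.* Let the skeleton have $n$ vertices and $e$ edges. By the implicit function theorem, the common zeros of these functions near $I$ form a manifold $S$ of dimension $n+e$.

The differential of $\phi_G$ at $(0,I)$ is $d\Omega+d\Lambda+d\Lambda^T$. It is injective because no pair of vertices carries two edges. As there are $n+e$ parameters, $\phi_G$ maps a neighbourhood of $(0,I)$ onto a neighbourhood of $I$ in $S$. The same holds for $\phi_H$.

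A polynomial that vanishes on $\mathcal M(H)$ therefore vanishes on $S$ near $I$. Its composition with $\phi_G$ vanishes on an open set, and hence identically. The same argument applies with $G$ and $H$ exchanged. ∎

## 3 Equivalence Classes That Simulate Switching Networks

We begin with the smallest instance of the construction.

**Example 1.** Take the edges
$$o\to q,\qquad o\leftrightarrow h,\qquad o'\to q',\qquad o'\leftrightarrow h',\qquad h\leftrightarrow h'.$$
Add two nonadjacent vertices $r$ and $z$ with $\mathrm{pa}(r)=\{q,h,h'\}$ and $\mathrm{pa}(z)=\{q',h,h'\}$. Join each of them by bidirected edges to its three non-parents among the first six vertices.

Now add either $q\to h$ and $q'\leftrightarrow h'$, or $q\leftrightarrow h$ and $q'\to h'$. The two resulting graphs are algebraically equivalent. Making both new edges directed, or both bidirected, gives a different model.

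The reason is that the constraint for the pair $\{r,z\}$ says that a certain $3\times3$ matrix is singular. In the first graph, $\epsilon_z$ supplies a dependence among its columns. In the second, $\epsilon_r$ supplies one among its rows.

We will use this mechanism to tie together edges in different parts of a large graph.

### 3.1 The Construction

A *switching network* $N$ is a directed acyclic graph, possibly with parallel arcs, whose arcs are labelled by literals in Boolean variables $x_1,\dots,x_k$, where $k\ge1$. A path is *open* under an assignment if all its labels are true. The construction takes such a network and a satisfiable 2-CNF formula $F$ in the same variables. We regard $F$ as a possibly empty list of clauses, with repeated clauses and literals allowed.

**Switches.** Each *switch* $s$ has a literal $\ell_s$ and a *root* vertex $o_s$. There are three kinds.

- Each arc $u\to v$ of $N$ gives a switch with that arc's label, root $u$ and *target* $v$.
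- Each of the $2k$ literals gives a *master* switch with that label and a new root.
- Each clause of $F$ gives two switches, labelled by its two literals, which share a new root. They are each other's *mates*.

Every switch also has two new vertices, its *gate* $q_s$ and its *hub* $h_s$. Let $Q_s$ consist of $q_s$ and, if $s$ has a mate, the mate's gate.

The *base vertices* are the nodes of $N$, the new roots, the gates and the hubs. A base vertex is *plain* if it is not a hub. Let $D$ be the DAG on the base vertices with edges $o_s\to q_s\to h_s$ for all $s$, and $h_s\to v$ whenever $s$ has target $v$. Write $w\prec x$ if $w$ is a proper ancestor of $x$ in $D$.

**Ties.** A *tie* is an unordered pair consisting of a switch $s$ and the master of $\neg\ell_s$. Every switch belongs to a tie, and tied switches lie in different connected components of $D$. For each tie $\{s,t\}$ we add two vertices $r_{st}$ and $r_{ts}$, called its *checkers*.

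**Edges.** Choose an assignment $\alpha$ that satisfies $F$. Call a switch *on* if its literal is true under $\alpha$, and *off* otherwise. Place the following edges.

- **(E1)** $o_s\to q_s$ for every $s$, and $h_s\to v$ if $s$ has target $v$.
- **(E2)** $q_s\to h_s$ if $s$ is on, and $q_s\leftrightarrow h_s$ if $s$ is off.
- **(E3)** $h_s\leftrightarrow w$ for every other hub $w$ and every plain $w\prec q_s$.
- **(E4)** One edge between the gates of each pair of mates $s,s'$. It is $q_s\to q_{s'}$ if $s$ is off. If both mates are on, it may have any of the three types.
- **(E5)** The two checkers of a tie are nonadjacent. Each is adjacent to all remaining vertices and has no children. If the tie is $\{s,t\}$ with $s$ on and $t$ off, then
$$Q_s\subseteq \mathrm{pa}(r_{st})\subseteq Q_s\cup\{h_s,h_t\},\qquad \mathrm{pa}(r_{ts})=Q_t\cup\{h_s,h_t\}.$$
All other edges at the checkers are bidirected.

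Let $\mathcal G(N,F)$ be the set of graphs obtained from all satisfying assignments and all choices in (E4) and (E5). Every directed edge is an edge of $D$, joins the gates of two mates, or enters a checker. So these graphs are acyclic, and they are BAPs with a common skeleton. Their number of vertices is linear in $k$ and the sizes of $N$ and $F$. One of them can be constructed in polynomial time.

### 3.2 The Main Theorem

**Theorem 2.** *For every switching network $N$ and satisfiable 2-CNF formula $F$, the set $\mathcal G(N,F)$ is an entire algebraic equivalence class of BAPs. That is, $[G]=\mathcal G(N,F)$ for every $G\in\mathcal G(N,F)$.*

The proof is in Appendix A. For one inclusion, we exhibit constraints that do not depend on the assignment and apply Lemma 1. For the other, we exclude every remaining orientation of the skeleton, using v-structures and explicit parameter values.

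In a graph with assignment $\alpha$, a directed path between nodes of $N$ can only run through arc switches that are on. This gives the following correspondence.

**Corollary 3.** *Each member of $\mathcal G(N,F)$ determines a satisfying assignment of $F$, and every satisfying assignment occurs. The member's directed paths between nodes of $N$ correspond to the paths of $N$ that are open under this assignment.*

## 4 The Complexity of Querying a Class

Throughout this section, a class is specified by one of its members.

### 4.1 Causes and Effects

**Theorem 4.** *Given a BAP $G$ and vertices $u$ and $v$,*

1. *deciding whether $u$ is a possible cause of $v$ is NP-hard;*
2. *deciding whether $u$ is a definite cause of $v$ is coNP-hard;*
3. *deciding whether $[G]$ identifies the total effect of $u$ on $v$ is coNP-hard.*

*Parts 1 and 3 hold even if every vertex has at most three parents.*

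*Proof.* We take $F$ empty throughout.

For parts 1 and 3, let $\psi$ be a 3-CNF formula. Add a clause consisting of a single new variable $y$, and number the clauses $C_1,\dots,C_m$. Let $N$ have nodes $u=v_0,v_1,\dots,v_m=v$, with one arc from $v_{j-1}$ to $v_j$ for each literal of $C_j$. An assignment opens a path from $u$ to $v$ exactly when it satisfies all clauses. By Theorem 2 and Corollary 3, $u$ is a possible cause of $v$ exactly when $\psi$ is satisfiable.

Choose $G$ with $y$ false. The total effect in $G$ is then zero. So the class identifies the effect exactly when no member has a directed path from $u$ to $v$, which means that $\psi$ is unsatisfiable. Nodes and checkers have at most three parents, and all other vertices have at most one.

For part 2, let $\psi$ be a 3-DNF formula. Let $N$ consist of internally disjoint paths from $u$ to $v$, one per term, labelled by the literals of that term. Then $u$ is a definite cause of $v$ exactly when $\psi$ is a tautology. ∎

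For generic $\Sigma$ in the model, the smallest absolute total effect over the class is positive exactly when $u$ is a definite cause of $v$. This is the kind of lower bound used by Nowzohour et al. [2017]. By part 2, it is hard even to decide whether that bound, taken over the algebraic class, is informative.

Parts 1 and 2 are close to optimal. A possible cause, or the failure of a definite cause, is witnessed by a member of the class. Membership can be checked by the randomized algorithm of van Ommen [2024]. So the first problem and the complement of the second lie in MA, the randomized analogue of NP.

### 4.2 Representing a Class

Theorem 4 excludes, unless P = NP, any representation that can be computed in polynomial time and from which possible causes can be read in polynomial time. One could still hope for a representation that is expensive to compute but cheap to use.

Consider the query $(u,v,Z)$: does some member have a directed path from $u$ to $v$ that avoids $Z$? It asks whether $u$ may affect $v$ while the variables in $Z$ are held fixed by intervention.

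**Theorem 5.** *Suppose every algebraic equivalence class of BAPs has a description of size polynomial in its number of vertices, from which one fixed polynomial-time algorithm answers all queries $(u,v,Z)$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* We use a universal instance, a technique from knowledge compilation [Selman and Kautz, 1996]. List all clauses $C_1,\dots,C_m$ with three literals in $k$ variables, so that $m\le(2k)^3$. Form the chain $v_0,\dots,v_m$ as in the proof of Theorem 4.

For each $j$, add a node $b_j$. Add two arcs from $v_{j-1}$ to $b_j$, labelled $x_1$ and $\neg x_1$, and two such arcs from $b_j$ to $v_j$. Under every assignment, there is an open path from $v_{j-1}$ to $v_j$ through $b_j$. Take $F$ empty. The resulting class depends only on $k$.

For a 3-CNF formula $\psi$ in these variables, put $Z=\{b_j : C_j\text{ occurs in }\psi\}$. By Corollary 3, the answer to $(v_0,v_m,Z)$ is yes exactly when $\psi$ is satisfiable. The description of the class is therefore polynomial-size advice for 3-SAT. ∎

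### 4.3 Traversing and Counting a Class

The next result needs no complexity assumption. It shows that local search within a class cannot be made complete by allowing moves that change a few more edges.

**Theorem 6.** *For infinitely many $n$, there is a class of BAPs on $n$ vertices that splits into two nonempty parts, such that any two graphs from different parts differ on at least $(n-2)/4$ vertex-disjoint edges.*

*Proof.* Take $k=1$, $F$ empty, and two nodes joined by $m$ arcs labelled $x_1$. There are $m+2$ switches and $m+1$ ties, so $n=4m+10$. Split the class by the value of $x_1$. The two parts differ on all $m+2$ edges of type (E2). ∎

**Theorem 7.** *Computing the size of $[G]$ is #P-hard, and has no fully polynomial randomized approximation scheme unless NP = RP. Finding a member of $[G]$ with the fewest bidirected edges is NP-hard.*

*Proof.* Let $\Gamma$ be an undirected graph with edge set $E$. Use a variable $x_i$ for each vertex of $\Gamma$, and one more variable $y$. Let $F$ contain $y\vee y$ and, for each edge $ij$, the three clauses
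$$x_i\vee x_j,\qquad \neg x_i\vee y,\qquad \neg x_j\vee y.$$
Let $N$ have two nodes, joined by one arc labelled $\neg x_i$ for each $i$.

The satisfying assignments correspond to the vertex covers of $\Gamma$. Under each of them, exactly one of the three clauses for an edge has two true literals. So (E4) leaves $3^{|E|+1}$ choices. If there are $T$ ties, (E5) leaves $4^T$ choices. The size of the class is thus $4^T3^{|E|+1}$ times the number of vertex covers. That number is #P-hard to compute [Provan and Ball, 1983]. It equals the number of independent sets, so it has no such approximation scheme unless NP = RP [Dyer et al., 2002].

For a fixed assignment, the number of bidirected edges is smallest when all free edges in (E4) and (E5) are directed. It then equals a constant plus the number of switches that are off. The master and clause switches contribute a constant, and the arc switches contribute the size of the cover. A minimizing member therefore gives a minimum vertex cover. ∎

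## 5 Other Equivalence Relations on Graphs

### 5.1 Distributional Equivalence

Two BAPs are algebraically equivalent exactly when their models have the same Euclidean closure [van Ommen, 2024, Theorem 5]. All results above therefore hold for distributional equivalence up to closure. We make no claim for the finer relation $\mathcal M(G)=\mathcal M(H)$, which can depend on covariance matrices of measure zero within the model.

### 5.2 Nested Markov Models

Let $\mathcal M_n(G)$ be the nested Markov model of $G$ [Richardson et al., 2023]. Maximal arid graphs are a subclass of BAPs that represents all such models [Shpitser et al., 2018]. For these graphs, van Ommen [2024, Theorem 10] shows that $\mathcal M_n(G)\subseteq\mathcal M_n(G')$ implies $\mathcal M(G)\subseteq\mathcal M(G')$, and conjectures the converse. The converse fails on four vertices.

**Theorem 8.** *There are maximal arid graphs $G$ and $G'$ with $\mathcal M(G)\subseteq\mathcal M(G')$ and $\mathcal M_n(G)\not\subseteq\mathcal M_n(G')$.*

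*Proof.* Let $G$ be the DAG with edges $a\to b$, $c\to b$ and $d\to b$. Let $G'$ be the Verma graph, with edges $a\to b\to c\to d$, $a\to c$ and $b\leftrightarrow d$. Both are maximal arid.

Take $\Sigma\in\mathcal M(G)$. Let $\epsilon_a,\epsilon_b,\epsilon_c$ be the successive regression residuals of $X_a,X_b,X_c$. Put $\epsilon_d=X_d-\lambda X_c$, where $\lambda=\operatorname{Cov}(X_d,\epsilon_c)/\operatorname{Var}(\epsilon_c)$. Then $\epsilon_d$ is uncorrelated with $\epsilon_c$. It is also uncorrelated with $\epsilon_a$, since $\sigma_{ac}=\sigma_{ad}=0$. Hence $\Sigma\in\mathcal M(G')$.

The model $\mathcal M_n(G')$ requires that
$$\sum_b p(b\mid a)\,p(d\mid a,b,c)$$
does not depend on $a$ [Verma and Pearl, 1991]. Let $a,c,d$ be independent fair bits. Let $b$ be binary, with $b=1$ having probability $3/4$ if $a=c=d=1$ and $1/2$ otherwise. This distribution lies in $\mathcal M_n(G)$. At $c=d=1$, the sum equals $1/2$ for $a=0$. For $a=1$ it equals
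$$\tfrac9{16}\cdot\tfrac35+\tfrac7{16}\cdot\tfrac13=\tfrac{29}{60}.\qquad∎$$

The two graphs are not algebraically equivalent. The example therefore leaves open the weaker form of the conjecture, which concerns equivalence only.

## 6 Discussion and Future Work

We have not given a graphical criterion for the equivalence of two arbitrary BAPs. Such a criterion may well exist. By Theorems 4 and 5, it would not make the class easy to interpret causally. We also leave open whether the edge marks shared by all members can be computed efficiently.

The graphs in our construction are dense, because each checker is adjacent to almost every vertex. The complexity for bounded degree is an open question of practical interest. It would also be useful to know how the classes change when graphs with bows are admitted.

## 7 Conclusion

We have determined a family of algebraic equivalence classes of BAPs that simulate arbitrary acyclic switching networks. It follows that possible causes, definite causes and identified effects are all hard to recognize from a known class, although membership in the class can be tested efficiently. Unless P = NP, any method that reports all causal conclusions implied by the class must take superpolynomial time on some inputs.

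## A Proof of Theorem 2

### A.1 All Graphs in the Family Are Equivalent

For each nonadjacent pair, we give a function as in Lemma 1 that vanishes on $\mathcal M(H)$ for every $H\in\mathcal G(N,F)$. There are three kinds of nonadjacent pairs:

1. pairs $\{h_s,q_{s'}\}$, where $s$ and $s'$ are mates;
2. all other nonadjacent pairs of base vertices;
3. the two checkers of a tie.

For the first two kinds we use minors $\lvert\Sigma_{\{w\}\cup P,\{x\}\cup P}\rvert$, where $w,x\notin P$ are listed first. Such a minor has differential $d\sigma_{wx}$ at $I$. It vanishes if some element of $X_w+\operatorname{span}(X_P)$ is uncorrelated with $X_P$ and $X_x$. The same holds with $w$ and $x$ exchanged.

**Pairs of the first kind.** Take $P=\{o_s,q_s\}$, and note that $X_{o_s}=\epsilon_{o_s}$.

If $s$ is off, then $q_s\to q_{s'}$ and $X_{h_s}=\epsilon_{h_s}$. So $\epsilon_{q_{s'}}$ lies in $X_{q_{s'}}+\operatorname{span}(X_P)$ and is uncorrelated with $X_P$ and $X_{h_s}$.

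If $s$ is on, choose $c$ such that $\epsilon_{h_s}-c\,\epsilon_{o_s}$ is uncorrelated with $\epsilon_{o_s}$. This variable lies in $X_{h_s}+\operatorname{span}(X_P)$. It is also uncorrelated with the noise terms of both gates, and hence with $X_P$ and $X_{q_{s'}}$.

**Pairs of the second kind.** For a plain vertex $w$, put $B(w)=Q_s$ if $w=q_s$, and $B(w)=\{w\}$ otherwise. Let $U(w)$ consist of $B(w)$ and its descendants in $D$.

We first show that each pair of the second kind can be written as $\{w,x\}$ with $w$ plain and $x\notin U(w)$. Any two hubs are adjacent, so the pair contains a plain vertex $w$.

- Suppose $x$ is a hub in $U(w)$. Then either $w\prec x$, so the pair is adjacent, or the pair is of the first kind.
- Suppose $x$ is plain, $x\in U(w)$ and $w\in U(x)$. If either vertex is the gate of a clause switch, the other is its mate's gate, and the two are adjacent. Otherwise $w\prec x\prec w$, which is impossible.

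This labelling does not depend on $H$. Take $P=\mathrm{pa}_D(w)$, which is disjoint from $U(w)$ and does not contain $x$. By (E1) and (E4), there is a variable
$$\eta_w\in \bigl(X_w+\operatorname{span}(X_P)\bigr)\cap\operatorname{span}(\epsilon_{B(w)}).$$

The set $U(w)$ contains all base vertices joined to $B(w)$ by a bidirected edge. It also contains all base vertices that are children in $H$ of its own elements. Checkers have no children. So for a base vertex $y\notin U(w)$, the variable $X_y$ is a combination of noise terms of base vertices outside $U(w)$. All of these are uncorrelated with $\eta_w$. Hence $\eta_w$ is uncorrelated with $X_P$ and $X_x$, as required.

**Pairs of the third kind.** For any positive definite $\Sigma$, let $R_s$ be the vector of residuals from regressing $X_{Q_s}$ on $X_{o_s}$. The matrix $\operatorname{Cov}(X_{Q_s},R_s)=\operatorname{Var}(R_s)$ is invertible. For a linear combination $Y$ of the variables, define
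$$\pi_sY=Y-\operatorname{Cov}(Y,R_s)\operatorname{Var}(R_s)^{-1}X_{Q_s}.$$
The map $\pi_s$ is linear. It sends each $X_q$ with $q\in Q_s$ to zero, and it fixes every $Y$ that is uncorrelated with $R_s$.

For a tie $\{s,t\}$, write $r=r_{st}$ and $z=r_{ts}$, and put
$$f_{st}(\Sigma)=\det\bigl(\operatorname{Cov}(\pi_sX_x,\pi_tX_y)\bigr)_{x\in(r,h_s,h_t),\;y\in(z,h_s,h_t)}.\tag{1}$$
This is a rational function defined on all positive definite matrices, and $f_{st}=f_{ts}$. At $\Sigma=I$ the matrix in (1) is $\operatorname{diag}(0,1,1)$. Its first entry is $\sigma_{rz}$ plus terms of order at least two in $\Sigma-I$. So $f_{st}$ has differential $d\sigma_{rz}$ at $I$.

Now let $\Sigma\in\mathcal M(H)$. By symmetry we may assume that $s$ is on and $t$ is off. The entries of $R_s$ are the variables $\eta_q$ for $q\in Q_s$, since these are uncorrelated with $X_{o_s}$. They lie in $\operatorname{span}(\epsilon_{Q_s})$, and likewise for $R_t$.

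None of $r,h_s,h_t$ has a bidirected edge to $Q_s$, so $\pi_s$ fixes their noise terms. Applying $\pi_s$ to their structural equations gives
$$\pi_sX_{h_s}=\epsilon_{h_s},\qquad \pi_sX_{h_t}=\epsilon_{h_t},\qquad \pi_sX_r=\epsilon_r+\lambda_{h_sr}\epsilon_{h_s}+\lambda_{h_tr}\epsilon_{h_t}.$$
Similarly, $\pi_t$ fixes $\epsilon_z$, so
$$\epsilon_z=\pi_tX_z-\lambda_{h_sz}\pi_tX_{h_s}-\lambda_{h_tz}\pi_tX_{h_t}.$$
By (E5), $\epsilon_z$ is uncorrelated with $\epsilon_r$, $\epsilon_{h_s}$ and $\epsilon_{h_t}$. The first column in (1) is therefore a combination of the other two, and $f_{st}(\Sigma)=0$.

By Lemma 1, all graphs in $\mathcal G(N,F)$ are algebraically equivalent.

### A.2 No Other BAP Is Equivalent to Them

Let $G\in\mathcal G(N,F)$ and $H\in[G]$. Then $H$ has the skeleton and v-structures of $G$. Clearing denominators shows that every $f_{st}$ vanishes on $\mathcal M(H)$. We prove that $H$ satisfies (E1)–(E5).

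Below, $(s,t)$ is a tie in either order, with $r=r_{st}$ and $z=r_{ts}$. We will show that certain sets of edges cannot occur in $H$. To do so, give those edges a small parameter $\tau\neq0$, give all other edges parameter zero, and set all noise variances to one. If $H$ contained the edges, this would give a point of $\mathcal M(H)$. It therefore suffices to check that $f_{st}\ne0$ there.

**Step 1: checkers.** Every neighbour $x$ of $r$ is nonadjacent to some other neighbour $x'$ of $r$. If $x$ is a checker, take the other checker of its tie. If $x$ is a base vertex, take the root of a master in another component of $D$.

The triple $(x,r,x')$ is a v-structure in $G$, and hence in $H$. So checkers have no children in $H$.

For any other vertex $w$ outside $Q_s\cup Q_t\cup\{h_s,h_t\}$, the triple $(r,w,z)$ is also a v-structure. So $H$ contains $r\leftrightarrow w\leftrightarrow z$. This applies in particular to $o_s$ and $o_t$.

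**Step 2: gates.** Let $q\in Q_s$ and $o=o_s$. Put the parameter $\tau$ on the three edges of the path $r,o,q,z$. The matrix in (1) is then diagonal, with last two entries equal to one. Writing $\sigma_{xy\cdot o}$ for partial covariances, we get
$$f_{st}=\sigma_{rz}-\sigma_{qz}\,\frac{\sigma_{rq\cdot o}}{\sigma_{qq\cdot o}}.$$

We know that $r\leftrightarrow o$ and $q\mathbin{*\!\!\to}z$. Suppose that $q\mathbin{*\!\!\to}o$. Then $\sigma_{rz}=\sigma_{rq}=0$ and $\sigma_{ro}=\sigma_{oq}=\sigma_{qz}=\tau$, so $f_{st}=\tau^3/(\sigma_{oo}-\tau^2)\neq0$. Hence $H$ has $o\to q$.

Suppose next that $q\to z$. Then $\sigma_{rq\cdot o}=0$, so $f_{st}=\sigma_{rz}=\tau^3\neq0$. Hence $H$ has $q\leftrightarrow z$. Since $(r,q,z)$ is not a v-structure, it also has $q\to r$.

The remaining steps use five more edge sets. The table lists the rows of the matrix in (1) for each. In (a), $w$ is a base vertex outside $Q_s\cup Q_t\cup\{h_s,h_t\}$.

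| | Edges with parameter $\tau$ | Rows of the matrix | $f_{st}$ |
|---|---|---|---|
| (a) | $r\leftrightarrow w\leftrightarrow z$ and $w\to h_s$ | $(0,\tau^2,0)$, $(\tau^2,1+\tau^2,0)$, $(0,0,1)$ | $-\tau^4$ |
| (b) | $r\leftrightarrow o_s\to q_s\to h_s\leftrightarrow h_t\leftarrow q_t\leftarrow o_t\leftrightarrow z$ | $(0,\tau^3,0)$, $(0,1,\tau)$, $(\tau^3,\tau,1)$ | $\tau^7$ |
| (c) | $r\leftrightarrow q_t\leftrightarrow h_t\leftrightarrow h_s\leftrightarrow q_s\leftrightarrow z$ | $(0,0,-\tau^2)$, $(-\tau^2,1-\tau^2,\tau)$, $(0,\tau,1-\tau^2)$ | $\tau^5$ |
| (d) | $r\leftrightarrow o_s\to q_s\to h_s\leftrightarrow z$ | $(0,\tau^3,0)$, $(\tau,1,0)$, $(0,0,1)$ | $-\tau^4$ |
| (e) | $r\leftrightarrow q_t\leftrightarrow h_t\leftrightarrow z$ | $(0,0,-\tau^2)$, $(0,1,0)$, $(\tau,0,1-\tau^2)$ | $\tau^3$ |

To verify the table, note that $\pi_sX_{h_s}=X_{h_s}-\tau X_{q_s}$ in (b), (c) and (d), and $\pi_tX_{h_t}=X_{h_t}-\tau X_{q_t}$ in (b), (c) and (e). In every other instance, the variable in (1) is fixed by the map applied to it.

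**Step 3: hubs.** A plain vertex $w\prec h_s$ is nonadjacent to $h_t$, since the two lie in different components of $D$. So $(w,h_s,h_t)$ is a v-structure, and both its edges have an arrowhead at $h_s$ in $H$. Exchanging $s$ and $t$ gives $h_s\leftrightarrow h_t$.

Every base neighbour of $h_s$ other than $q_s$ and $h_t$ lies outside $Q_s\cup Q_t\cup\{h_s,h_t\}$. By Step 1 and (a), it is not a parent of $h_s$. Thus a hub can have no parent other than its gate. Together with the arrowheads just found, this proves (E3) and shows that $q_s\mathbin{*\!\!\to}h_s$.

If $s$ has target $v$, then $q_s$ and $v$ are nonadjacent and $(q_s,h_s,v)$ is not a v-structure. So $h_s\to v$. With Step 2, this proves (E1).

**Step 4: ties.** Call $s$ on in $H$ if $q_s\to h_s$, and off otherwise. By (b) and (c), exactly one switch of each tie is on.

Define $\alpha$ by making $x_i$ true exactly when the master of $x_i$ is on. The ties between masters show that each master is on exactly when its literal is true. The remaining ties extend this to all switches, which proves (E2).

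Suppose $s$ is on and $t$ is off. Then (d) excludes $h_s\leftrightarrow z$ and (e) excludes $h_t\leftrightarrow z$. As $z$ has no children, both hubs are parents of $z$. With Steps 1 and 2, this proves (E5).

**Step 5: clauses.** Let $s$ and $s'$ be mates. The vertices $h_s$ and $q_{s'}$ are nonadjacent, and $(h_s,q_s,q_{s'})$ is not a v-structure in $G$. So if $s$ is off in $H$, then $q_s\to q_{s'}$. In particular, the two mates cannot both be off. Hence $\alpha$ satisfies $F$, and (E4) holds.

Thus $H\in\mathcal G(N,F)$, which completes the proof. ∎
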